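\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{informal}[theorem]{Informal Theorem}

\newcommand{\Tn}{\mathcal{T}^\varepsilon_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mon}{\mathrm{mon}}

\title{Approximately Strategyproof Tournament Rules for\\ Large Probabilistic Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much colluding teams can gain by fixing their mutual matches in advance of an $n$-team round robin, when match outcomes are independent and no team wins any match with probability above $1/2+\varepsilon$. Ding and Weinberg~\cite{DW21} showed that the best guarantee a Condorcet-consistent rule can offer against pairs is $\varepsilon/3+2\varepsilon^2/3$. Their lower bound uses three teams and, unlike its deterministic counterpart, cannot be padded with more. We ask for the best guarantee on $n$ teams.

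Fix $\varepsilon\in(0,1/2)$, let $n$ grow, and write $p=1/2+\varepsilon$ and $\rho=2\varepsilon$. Up to factors polynomial in $n$, the optimal guarantee is $(\rho p^2)^n$ against pairs, $(\rho p)^n$ against pairs if the rule must be monotone, and $p^n$ against coalitions of unrestricted size. Against coalitions of at most $k$ teams, where $3\le k\le n^{1/3}$, it is $\rho^n\exp(\Theta(n^{1/3}\log^{2/3}n))$. The last two guarantees are attained by monotone rules, and none of our rules depends on $\varepsilon$.

Our main tool is a framework for hiding what a rule does on tournaments with a nearly undefeated team, by slightly perturbing it on all other tournaments.
\end{abstract}

\section{Introduction}
In a round-robin tournament every two of $n$ teams play once, and a tournament rule turns the results into a (possibly random) champion. A rule is \emph{Condorcet-consistent} if an undefeated team always wins, and \emph{monotone} if no team ever benefits from losing. Every Condorcet-consistent rule on at least three teams sometimes lets two teams raise their joint chance of winning by fixing the match between them~\cite{APT09,AK10}. If they know all other results beforehand, the unavoidable gain is exactly $1/3$~\cite{SSW17}.

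Ding and Weinberg~\cite{DW21} study colluders who are uncertain about the other results. In their \emph{$\varepsilon$-bounded} tournaments, matches are independent and each is won with probability in $[1/2-\varepsilon,1/2+\varepsilon]$. They prove that the optimal guarantee against pairs becomes $\varepsilon/3+2\varepsilon^2/3$, and that Randomized Single Elimination Bracket (RSEB) and Randomized Death Match (RDM) attain it.

Both lower bounds come from three teams that beat each other cyclically. In the deterministic setting this example settles every $n\ge 3$, because one can add teams that lose to all three. In the $\varepsilon$-bounded setting no team is sure to lose, so this padding is unavailable. This leaves a basic question: \emph{how manipulable must a Condorcet-consistent rule be on $\varepsilon$-bounded tournaments with $n$ teams?}

\subsection{Our Results: Large Tournaments}
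Fix $\varepsilon\in(0,1/2)$, and write
$$p:=\tfrac12+\varepsilon,\qquad q:=\tfrac12-\varepsilon,\qquad \rho:=p-q=2\varepsilon.$$
Under RDM, and under RSEB when $n$ is a power of two, a pair can still gain $\Omega(n^{-4})$.\footnote{Let $u$ beat each outsider with probability $p$, let $v$ do so with probability $q$, and let the other matches be fair. If $u$ and $v$ meet and the winner must then beat $i$ more teams (its gauntlet, in the terms of~\cite{DW21}), the pair prefers $u$ to advance, by a margin of $p^i-q^i\ge0$. In RDM they play first and $i=1$ with probability at least $4/n^4$. In RSEB they meet in round one with probability $1/(n-1)$, and then $p^i-q^i\ge\rho/n$ for $n\ge4$.} A naive rule does better: select the undefeated team if there is one, and a uniformly random team otherwise. A pair then gains $\Theta(p^n)$, roughly the chance that a strong team goes undefeated, although $n-1$ teams gain $\Omega(1/n)$.

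One might expect $p^n$ to be the answer for pairs, since every Condorcet-consistent rule must react to an event of that probability. In fact $p^n$ is the answer for coalitions of \emph{unrestricted} size, and small coalitions can be held to exponentially less.

\begin{informal}[See Theorems~\ref{thm:small},~\ref{thm:pairs},~\ref{thm:monpairs},~\ref{thm:all}]
For fixed $\varepsilon\in(0,1/2)$ and large $n$, the least manipulability of a Condorcet-consistent rule on $\varepsilon$-bounded tournaments with $n$ teams is as follows, up to factors polynomial in $n$.
\begin{center}\normalfont
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Coalitions of at most $k$ teams & All rules & Monotone rules\\ \hline
$k=2$ & $(\rho p^2)^n$ & $(\rho p)^n$\\
$3\le k\le n^{1/3}$ & $\rho^n\exp(\Theta(n^{1/3}\log^{2/3}n))$ & $\rho^n\exp(\Theta(n^{1/3}\log^{2/3}n))$\\
$k=n$ & $p^n$ & $p^n$
\end{tabular}
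\end{center}
Each entry is attained by a rule that does not depend on $\varepsilon$.
\end{informal}

The four bases $\rho p^2<\rho p<\rho<p$ are distinct. So triples are exponentially more powerful than pairs, and monotonicity has an exponential price against pairs but not in the other two rows. Our rules are meant to locate the limits of the model rather than to serve as practical formats: they are close to simple lotteries unless some team is nearly undefeated. We do not determine the rate when $k$ and $n-k$ are both linear in $n$, and Section~\ref{sec:conclusion} records the bounds we obtain there.

\subsection{Technical Highlights}
The expected gain of a coalition is affine in each match probability. If such a function is small on $\varepsilon$-bounded tournaments, then it is at most $1/\rho$ times larger after one match is made deterministic. Our lower bounds use this to make one team nearly undefeated, at a cost of about $\rho^{-n}$. For pairs, the gain then becomes \emph{nonnegative} on every outcome. The other two teams of the cycle can therefore be made strong by ordinary conditioning, at the lower cost of about $p^{-n}$ each. This explains the base $\rho p^2$.

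The upper bounds start from a related fact. The indicator that a team is undefeated can have expectation about $p^n$, but the sign $(-1)^{\#\text{losses}}$ has expectation only about $\rho^n$. We build a \emph{soft indicator} which is pointwise close to the first function, and whose expectation is almost as small as that of the second. Sums of soft indicators can reproduce any prescribed behavior on tournaments with a nearly undefeated team, while barely changing the rule elsewhere. One application of this idea handles small coalitions. Against pairs we apply it also to the tournaments obtained by deleting one team.

\subsection{Further Related Work}
The closest work is~\cite{DW21}, whose model we use unchanged. We know of no earlier study of how its optimal guarantee depends on $n$. For deterministic tournaments, larger coalitions are studied in~\cite{SWZZ20,DW22,MSS24}. The idea of treating nearly undefeated teams and the teams that beat them specially is due to Mik\v{s}an\'ik, Schvartzman and Soukup~\cite{MSS24}. Ding, Li and Wang~\cite{DLW26} develop it by paying bonuses to these ``blockers.'' Our rules in Sections~\ref{sec:pairs} and~\ref{sec:all} start from that idea. We also use the rule of Altman and Kleinberg~\cite{AK10} which selects the winner of a random match.

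Our two analytic lemmas adapt known techniques. The factor $\exp(\Theta(n^{1/3}\log^{2/3}n))$ is also the sample complexity of noisy population recovery at inverse-polynomial accuracy~\cite{DOS17,PSW17}. We borrow the complex-analytic approach of those papers, which draws on Borwein and Erd\'elyi~\cite{BE97}. Multiplying by parity is standard in the study of approximate degree, and the polynomial in the proof of Lemma~\ref{lem:onesided} is a variant of \v{S}palek's dual polynomial for OR~\cite{Spa08}. We prove the versions we need in full.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:framework} develops the framework. Section~\ref{sec:small} applies it to small coalitions as a warmup. Section~\ref{sec:pairs} treats pairs, Section~\ref{sec:all} treats unrestricted coalitions, and Section~\ref{sec:conclusion} lists open problems. The two analytic lemmas are proved in Appendix~\ref{app}.

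\section{Preliminaries}\label{sec:prelim}
Throughout, $\varepsilon\in(0,1/2)$ is fixed, $n$ is sufficiently large in terms of $\varepsilon$, and implied constants may depend on $\varepsilon$. Note that $\rho=p^2-q^2<p^2$. The letter $M$ denotes a factor $\exp(O(n^{1/3}\log^{2/3}n))$ that may change from line to line. In particular, it absorbs polynomial factors.

\subsection{Tournament Rule Basics}
A \emph{deterministic tournament} $T$ specifies a winner for the match between each two teams. We write $\ell_v(T)$ for the number of losses of $v$, and $T-v$ for the tournament with $v$ deleted. Team $v$ is a \emph{Condorcet winner} if $\ell_v(T)=0$. Let $e_v\in\mathbb{R}^n$ be the unit vector of $v$, and let $\bar e:=(1/n,\dots,1/n)$.

\begin{definition}[Tournament Rule]
A \emph{rule} $r$ assigns a probability vector $r(T)\in\mathbb{R}^n$ to each deterministic tournament on $n$ teams. We put $r_S:=\sum_{v\in S}r_v$. The rule is \emph{Condorcet-consistent} if $r(T)=e_v$ whenever $v$ is a Condorcet winner. It is \emph{monotone} if $r_y(T')\ge r_y(T)$ whenever $T'$ arises from $T$ by turning one loss of $y$ into a win.
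\end{definition}

For a Condorcet-consistent rule, \emph{monotonicity only needs checking when neither $T$ nor $T'$ has a Condorcet winner}. Indeed, if $T$ has one then $r_y(T)=0$, and if only $T'$ has one then $r_y(T')=1$.

\begin{definition}[Base Lottery]
The \emph{base lottery} is the rule $b_v(T):=\frac1{2n}+\frac{n-1-\ell_v(T)}{n(n-1)}$.
\end{definition}

This rule is not Condorcet-consistent. It satisfies $b_v\in[\frac1{2n},\frac3{2n}]$, each extra win raises $b_v$ by more than $n^{-2}$, and $b_S$ does not depend on the matches inside $S$.

\subsection{Probabilistic Tournaments on $n$ Teams}
An \emph{independent probabilistic tournament} $T$ draws each match independently, with its own probability. As in~\cite{DW21}, if $f$ is a function of deterministic tournaments, then $f(T)$ denotes its expectation. This is a \emph{multi-affine} function of the match probabilities, meaning that it is affine in each one. A match is \emph{bounded} if its probability lies in $[q,p]$, and \emph{fair} if that probability is $1/2$. Let $\Tn$ be the set of independent probabilistic tournaments on $n$ teams with all matches bounded, and let $U$ be the one with all matches fair. We write $T^{u\to v}$ for $T$ altered so that $u$ surely beats $v$.

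\begin{definition}[Manipulability]
Two independent probabilistic tournaments are \emph{$S$-adjacent} if their probabilities differ only on matches inside $S$. Let $\alpha^r_k(\Tn)$ be the maximum of $r_S(T')-r_S(T)$ over $|S|\le k$, $T\in\Tn$, and $T'$ that is $S$-adjacent to $T$. Let $\alpha_k(\Tn)$ be its minimum over Condorcet-consistent $r$, and $\alpha_k^\mon(\Tn)$ its minimum over monotone Condorcet-consistent $r$.
\end{definition}

Our lower bounds share three simple lemmas.

\begin{lemma}\label{lem:flip}
Let $\alpha:=\alpha_k^r(\Tn)$ and $T\in\Tn$.
\begin{enumerate}
\item[(a)] If $u,v\in S$ and $|S|\le k$, then $|r_S(T^{u\to v})-r_S(T^{v\to u})|\le\alpha/p\le2\alpha$.
\item[(b)] If $k\ge3$ and $z\notin\{u,v\}$, then making the $(u,v)$ match fair changes $r_z(T)$ by at most $2\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), give probability $p$ to the outcome that is worse for $S$, and let $S$ force the other outcome. For (b), apply (a) to $\{u,v,z\}$ and to $\{u,v\}$ and subtract. This gives $|r_z(T^{u\to v})-r_z(T^{v\to u})|\le4\alpha$, and the match probability moves by at most $1/2$.
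\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
If $f$ is multi-affine and $|f|\le\beta$ on $[q,p]^m$, then $|f|\le\beta\rho^{-m}$ on $[0,1]^m$.
\end{lemma}
\begin{proof}
An affine function of one variable satisfies
\begin{equation}\label{eq:extra}
f(0)=\frac{pf(q)-qf(p)}{\rho},\qquad f(1)=\frac{pf(p)-qf(q)}{\rho}.
\end{equation}
Apply this to each variable in turn, using $p+q=1$.
\end{proof}

\begin{lemma}\label{lem:loser}
For every rule $r$ on $n\ge4$ teams, there are $u\neq v$ with $r_v(U^{u\to v})\ge n^{-2}$.
\end{lemma}
\begin{proof}
Choose $v$ with $r_v(U)\ge1/n$. A union bound gives $r_v(U)\le2^{1-n}+\frac12\sum_{u\ne v}r_v(U^{u\to v})$, and $2^{1-n}\le\frac1{2n}$.
\end{proof}

\section{Key Framework}\label{sec:framework}
We use two substitutes for the indicator of $j=0$. The soft indicator $\psi$ is pointwise very close to it. The function $\chi$ is far from it, but has a better bound on its expectation. The proof is in Appendix~\ref{app:soft}.

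\begin{lemma}[Soft Indicators]\label{lem:soft}
There are $\chi,\psi:\{0,\dots,n\}\to\mathbb{R}$, not depending on $\varepsilon$, such that:
\begin{enumerate}
\item[(a)] $\chi(0)=\psi(0)=1$, and $\chi(j)=\psi(j)=0$ for $1\le j\le6$.
\item[(b)] $|\chi(j)|\le n^6$ and $|\psi(j)|\le n^{-25}$ for $j\ge1$.
\item[(c)] If $X$ is a sum of at most $n$ independent Bernoulli variables, at least $m$ of which have mean in $[q,p]$, then $|\E[\chi(X)]|\le n^6\rho^{m-6}$ and $|\E[\psi(X)]|\le M\rho^m$.
\end{enumerate}
\end{lemma}

\begin{definition}[Critical Tournaments and Records]
Fix a threshold $L\in\{0,1,2,3\}$. A deterministic tournament is \emph{critical} if some team has at most $L$ losses. A \emph{record} is a pair $(v,A)$, where $A$ is a set of at most $L$ teams other than $v$. Let $T[v,A]$ be $T$ with the matches of $v$ overwritten so that $v$ loses exactly to $A$. Let $d_{v,A}$ be the number of matches on which $T$ and $T[v,A]$ differ.
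\end{definition}

There are at most $n^4$ records. Observe that $d_{v,A}$ depends only on the matches of $v$, while $T[v,A]$ depends only on $T-v$. So the two are independent when the matches are.

Below, functions take values either in $\mathbb{R}$ or in $Z:=\{x\in\mathbb{R}^n:\sum_vx_v=0\}$, where $|x|$ is the largest absolute value of a coordinate. We write $\|G\|$ for the maximum of $|G|$ on its domain.

\begin{lemma}[Hiding]\label{lem:hide}
Let $G$ be a function on the critical tournaments on a set of $n$ or $n-1$ teams. Then $G$ has an extension $\widehat G$ to all deterministic tournaments on these teams, not depending on $\varepsilon$, such that $|\widehat G|\le2n^{-21}\|G\|$ on non-critical tournaments. Moreover, if $T$ is an independent probabilistic tournament in which each team has at least $m$ bounded matches, then
\begin{align}
|\widehat G(T)|&\le M\rho^m\|G\|,\label{eq:first}\\
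\Big|\widehat G(T)-\sum_{(v,A)}\E[\psi(d_{v,A})]\,G(T[v,A])\Big|&\le M\rho^{2m}\|G\|.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
For a function $F$ on critical tournaments and any deterministic $T$, define
$$(\Phi F)(T):=\sum_{(v,A)}\psi(d_{v,A})\,F(T[v,A]).$$
The terms with $d_{v,A}\ge1$ have total size at most $n^{-21}\|F\|$. Each other term equals $F(T)$, and such terms exist exactly when $T$ is critical. So $|(\Phi F)(T)|\ge\|F\|/2$ at a critical $T$ that maximizes $|F|$. Hence $\Phi$, followed by restriction to critical tournaments, is an injective linear map from a finite-dimensional space to itself. There is therefore a unique $F$ with $\Phi F=G$ on critical tournaments, and it has $\|F\|\le2\|G\|$. Put $\widehat G:=\Phi F$. The pointwise bound follows.

For probabilistic $T$, independence gives
\begin{equation}\label{eq:factor}
\widehat G(T)=\sum_{(v,A)}\E[\psi(d_{v,A})]\,F(T[v,A]).
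\end{equation}
Lemma~\ref{lem:soft}(c) now yields~\eqref{eq:first}.

For~\eqref{eq:second}, apply~\eqref{eq:factor} to the probabilistic tournament $T[v,A]$. It is surely critical, so the left side is $G(T[v,A])$. On the right side, a record $(v,B)$ has $d_{v,B}=|A\triangle B|\le6$, so these records contribute exactly $F(T[v,A])$. Every team $w\ne v$ still has at least $m-1$ bounded matches, so the remaining records contribute at most $M\rho^m\|G\|$ in total. Thus
$$|F(T[v,A])-G(T[v,A])|\le M\rho^m\|G\|.$$
Substituting this into~\eqref{eq:factor} proves~\eqref{eq:second}.
\end{proof}

Against pairs we want to lose only a polynomial factor. The next theorem achieves this by replacing $\psi$ with $\chi$ in the main term of~\eqref{eq:second}. Call an independent probabilistic tournament \emph{almost bounded} if at most one match is not bounded. Call a function $Q$ with values in $\mathbb{R}^n$ \emph{pair-invariant} if, for all $u\ne v$, the sum $Q_u+Q_v$ does not depend on the $(u,v)$ match.

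\begin{theorem}\label{thm:framework}
Let $G$ be a $Z$-valued function on critical tournaments on $n$ teams, with $\|G\|\le n^3$. Suppose that each record $(v,A)$ has a $Z$-valued function $g_{v,A}$ of $T-v$ such that:
\begin{itemize}
\item $\|g_{v,A}\|\le n^3$, and $g_{v,A}$ vanishes unless $T-v$ is critical.
\item $|G(T[v,A])-g_{v,A}(T-v)|\le M\rho^n$ for all almost bounded $T$.
\item $|g_{v,A}(T-v)|\le\eta$ for all almost bounded $T$.
\end{itemize}
Then $G$ has a $Z$-valued extension $\widetilde G$, determined by $G$ and the $g_{v,A}$, with $|\widetilde G|\le n^{-3}$ on non-critical tournaments. Moreover, if $Q$ is pair-invariant and $r:=Q+\widetilde G$ is a rule, then
$$\alpha_2^r(\Tn)\le O(n^{10}\rho^n\eta)+M\rho^{2n}.$$
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hide} to $G$ and to each $g_{v,A}$, and define
$$\widetilde G(T):=\widehat G(T)+\sum_{(v,A)}(\chi-\psi)(d_{v,A})\cdot(g_{v,A}-\widehat g_{v,A})(T-v).$$
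Every summand vanishes when $T$ is critical. Indeed, if $v$ has at most $L$ losses, then $d_{v,A}\le6$ and the first factor is zero. If another team has at most $L$ losses, then $T-v$ is critical and the second factor is zero. So $\widetilde G$ extends $G$. The second factor always has size at most $2n^{-18}$, so on non-critical tournaments $|\widetilde G|\le2n^{-18}+4n^{-8}\le n^{-3}$.

Now let $T$ be almost bounded. By~\eqref{eq:second} and the second hypothesis, $\widehat G(T)$ is within $M\rho^{2n}$ of $\sum\E[\psi(d_{v,A})]\,g_{v,A}(T-v)$. In each added summand the two factors are independent. The first has expectation of size at most $M\rho^n$, and $|\widehat g_{v,A}(T-v)|\le M\rho^n$ by~\eqref{eq:first}. So the main terms involving $\psi$ cancel, and
$$|\widetilde G(T)|\le\Big|\sum_{(v,A)}\E[\chi(d_{v,A})]\,g_{v,A}(T-v)\Big|+M\rho^{2n}\le n^{10}\rho^{n-8}\eta+M\rho^{2n}.$$
A pair can only move from a tournament in $\Tn$ to an almost bounded one, and $Q$ contributes nothing to its gain. The gain is therefore at most four times this bound.
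\end{proof}

\section{Warmup: Small Coalitions}\label{sec:small}
For $k\ge3$, it suffices to run the base lottery and hide the Condorcet requirement. To show that the factor $M$ is necessary here, we need a one-sided sharpening of Lemma~\ref{lem:extra}. Its proof is in Appendix~\ref{app:onesided}.

\begin{lemma}\label{lem:onesided}
Let $N$ be large, and let $f$ be multi-affine with $f(0,\dots,0)\ge1/2$ and $f\ge-N^{-1/2}$ on $\{0,1\}^N$. Then $\max_{[q,p]^N}|f|\ge\rho^N\exp(\Omega(N^{1/3}\log^{2/3}N))$.
\end{lemma}

\begin{theorem}\label{thm:small}
For fixed $\varepsilon\in(0,1/2)$, large $n$, and $3\le k\le n-1$,
$$\rho^n\exp(\Omega(n^{1/3}\log^{2/3}n))\le\alpha_k(\Tn)\le\alpha^\mon_k(\Tn)\le\rho^{n-k}\exp(O(n^{1/3}\log^{2/3}n)).$$
In particular, both quantities are $\rho^n\exp(\Theta(n^{1/3}\log^{2/3}n))$ if $k\le n^{1/3}$, and $\rho^{n-o(n)}$ if $k=o(n)$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Take $L=0$, and let $G(T):=e_v-b(T)$ when $v$ is a Condorcet winner. Put $r:=b+\widehat G$. Then $r$ selects any Condorcet winner, and is otherwise within $2n^{-21}$ of $b$. Since $b_v\ge\frac1{2n}$ and each win raises $b_v$ by more than $n^{-2}$, $r$ is a monotone Condorcet-consistent rule. Before and after a manipulation by at most $k$ teams, every team has at least $n-k$ bounded matches. The manipulation does not change $b_S$, so~\eqref{eq:first} bounds the gain by $M\rho^{n-k}$.

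\medskip\noindent\textbf{Lower bound.} Let $r$ be Condorcet-consistent, and put $\alpha:=\alpha^r_k(\Tn)$ and $N:=n-1$. We may assume $2n^2\alpha\le1/n$, as otherwise we are done. Choose $v$ with $r_v(U)\le1/n$. For $t\in[0,1]^N$, let $T(t)$ be the tournament in which each $z\ne v$ beats $v$ with probability $t_z$, and all other matches are fair. Let $t^{(z)}$ be $t$ with every coordinate except $t_z$ reset to $1/2$, and define
$$a(t):=1-\sum_{z\ne v}r_z(T(t^{(z)})),\qquad f(t):=r_v(T(t))-a(t).$$
Lemma~\ref{lem:flip}(b) gives $|f|\le2n^2\alpha\le1/n$ on $[q,p]^N$. Hence $a\ge-1/n$ there.

The function $a$ is affine, say $a(t)=r_v(U)+\sum_zc_z(t_z-\frac12)$. It follows that $\varepsilon\sum_z|c_z|\le2/n$, and so $|a|\le\frac1n+\frac1{\varepsilon n}\le N^{-1/2}$ on $[0,1]^N$. Since $r_v\ge0$ and $r_v(T(0))=1$, Lemma~\ref{lem:onesided} applies to $f$. Comparing its conclusion with $|f|\le2n^2\alpha$ proves the bound.
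\end{proof}

\section{Optimal Bounds for Pairs}\label{sec:pairs}
We prove the two lower bounds first, and then build rules that match them.

\begin{lemma}\label{lem:pairlb}
For all $n\ge3$, $\alpha_2(\Tn)\ge\frac13(\rho p^2)^{n-2}$.
\end{lemma}
\begin{proof}
Let $r$ be Condorcet-consistent and $\alpha:=\alpha_2^r(\Tn)$. Let $C$ be the following padded version of the cycle of~\cite{SSW17}: surely $u$ beats $v$, $v$ beats $w$, $w$ beats $u$, and all three beat everyone else. The remaining matches are fair. After rotating the three names, we may assume $r_{\{u,v\}}(C)\le2/3$.

For $y\in[0,1]^{n-2}$, define $T(y)$ as follows. Team $v$ beats each $z\notin\{u,v\}$ with probability $y_z$. Team $w$ beats $u$ with probability $p$, and each of $u,w$ beats each team outside $\{u,v,w\}$ with probability $p$. All other matches are fair. Let
$$f(y):=r_{\{u,v\}}(T(y)^{v\to u})-r_{\{u,v\}}(T(y)^{u\to v}).$$
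Lemmas~\ref{lem:flip}(a) and~\ref{lem:extra} give $f(\mathbf 1)\le\alpha/(p\rho^{n-2})$.

Since $v$ is a Condorcet winner in $T(\mathbf 1)^{v\to u}$, the value $f(\mathbf 1)$ is the probability that neither $u$ nor $v$ wins $T(\mathbf 1)^{u\to v}$. With probability $p^{2n-5}$, all $2n-5$ matches that we gave probability $p$ go to the favorite. Conditioned on this, the tournament is $C$. So $f(\mathbf 1)\ge p^{2n-5}/3$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:monlb}
For all $n\ge4$, $\alpha^\mon_2(\Tn)\ge(\rho p)^n/(6n^3)$.
\end{lemma}
\begin{proof}
Let $r$ be monotone and Condorcet-consistent, and put $\beta:=2\alpha_2^r(\Tn)\rho^{1-n}$. By Lemma~\ref{lem:loser} and monotonicity, there are $u\ne v$ with $r_v(U[v,\{u\}])\ge n^{-2}$. From now on $v$ surely loses to $u$ alone, and matches involving neither $u$ nor $v$ are fair.

For some outcome of the other $n-2$ matches of $u$, we have $r_u\le1-n^{-2}$. Turning the losses of $u$ into wins, one at a time, raises $r_u$ to $1$. So there are a team $z$, and an outcome $x$ of the matches of $u$ against the $n-3$ teams outside $\{u,v,z\}$, for which beating $z$ raises $r_u$ by at least $n^{-3}$. Let $T$ be the tournament in which each of these $n-3$ matches agrees with $x$ with probability $p$, and the $(u,z)$ match is fair. By monotonicity, outcomes other than $x$ contribute nonnegatively to the following difference, so
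$$r_u(T^{u\to z})-r_u(T^{z\to u})\ge p^{n-3}n^{-3}.$$

On the other hand, only the $n-1$ matches of $v$ are not bounded in $T$. By Lemmas~\ref{lem:flip}(a) and~\ref{lem:extra}, the outcome of any one match changes the joint winning probability of its two teams by at most $\beta$. For the pair $\{u,v\}$, which can make $v$ a Condorcet winner, this gives $r_z(T)\le\beta$. Hence $r_z(T^{z\to u})\le2\beta$. For the pair $\{u,z\}$, it then gives
$$r_u(T^{u\to z})-r_u(T^{z\to u})\le\beta+r_z(T^{z\to u})\le3\beta.$$
Combining the two displays proves the lemma.
\end{proof}

\subsection{Contenders and the Blocker Rule}
Call a team with at most one loss a \emph{contender}. There are at most three contenders. If there are three, they form a cycle and beat everyone else. For $u\neq v$, let
$$\pi_{v,u}:=\tfrac2n\,e_v+(1-\tfrac2n)\,e_u.$$

\begin{definition}[Blocker Rule]
The rule $s$ outputs $\bar e$ if there is no contender. If $v$ is the only contender, it outputs $e_v$ when $v$ is undefeated, and $\pi_{v,u}$ when $v$ lost to $u$. With exactly two contenders, it selects the winner of their match. With three, it selects one of them uniformly.
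\end{definition}

\begin{lemma}\label{lem:blocker}
The rule $s$ is Condorcet-consistent and monotone.
\end{lemma}
\begin{proof}
Condorcet-consistency is immediate. Let $y$ turn a loss into a win. We may assume that $s_y>0$ beforehand, and that neither tournament has a Condorcet winner, so that $y$ was not a contender. If there was no contender, then $s_y$ moves from $1/n$ to $1/n$ or $2/n$. Otherwise $y$ had beaten the only contender, and $s_y$ moves from $1-2/n$ to $1-2/n$ or $1$.
\end{proof}

The weight $2/n$ is chosen so that $s$ agrees with a pair-invariant function whenever there is at most one contender. For any $\varphi:\{0,\dots,n\}\to\mathbb{R}$, define
\begin{equation}\label{eq:Q}
Q^\varphi(T):=\bar e+\sum_vR^\varphi_v(T),\qquad\text{where}\quad R_v^\varphi(T):=\sum_{u\ne v}\varphi(\ell_v(T-u))\,(\pi_{v,u}-\bar e)\in Z.
\end{equation}

\begin{lemma}\label{lem:Q}
The function $Q^\varphi$ is pair-invariant. If $\varphi(0)=1$ and $\varphi(1)=0$, then $\bar e+R_v^\varphi(T)$ equals $e_v$ when $v$ is undefeated, and equals $\pi_{v,u}$ when $v$ loses to $u$ alone.
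\end{lemma}
\begin{proof}
Reversing the $(y,z)$ match affects only terms with $v\in\{y,z\}$ and $u\notin\{y,z\}$. For these, coordinates $y$ and $z$ of $\pi_{v,u}-\bar e$ sum to zero. If $v$ is undefeated, then $R^\varphi_v=\sum_{u\ne v}(\pi_{v,u}-\bar e)=e_v-\bar e$. If $v$ loses to $u$ alone, only the term for $u$ is nonzero.
\end{proof}

\subsection{Arbitrary Rules}
\begin{theorem}\label{thm:pairs}
For fixed $\varepsilon\in(0,1/2)$ and large $n$,
$$\tfrac13(\rho p^2)^{n-2}\le\alpha_2(\Tn)\le n^{O(1)}(\rho p^2)^n.$$
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:pairlb}. For the upper bound take $L=1$, so that a tournament is critical exactly when it has a contender.

\medskip\noindent\textbf{Step One: hiding the second contender.} For $u\ne v$, define two functions of $T-v$:
\begin{align*}
f_{v,u}(T-v)&:=s_v(T[v,\{u\}])-2/n,\\
g_{v,\{u\}}(T-v)&:=s(T[v,\{u\}])-\pi_{v,u}-f_{v,u}(T-v)\,(e_v-e_u).
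\end{align*}
Put also $g_{v,\emptyset}:=0$. If $T-v$ is not critical, then $v$ is the only contender of $T[v,\{u\}]$, and both functions vanish. Furthermore, $g_{v,\{u\}}$ vanishes whenever $s(T[v,\{u\}])$ is supported on $\{u,v\}$. This holds unless $T[v,\{u\}]$ has three contenders.

Define $s^\circ$ on critical tournaments as follows. If $v$ is the only contender and it lost to $u$, set
\begin{equation}\label{eq:scirc}
s^\circ(T):=s(T)+(\widehat f_{v,u}-f_{v,u})(T-v)\,(e_v-e_u).
\end{equation}
Otherwise set $s^\circ(T):=s(T)$. The correction in~\eqref{eq:scirc} moves at most $2n^{-21}$ between two coordinates that are at least $2/n$. So $s^\circ(T)$ is a probability vector, and it selects any Condorcet winner.

If $v$ loses to $u$ alone and there is another contender, then $T-v$ is critical and the correction is zero. So~\eqref{eq:scirc} holds in that case too. Therefore, for every $T$,
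\begin{equation}\label{eq:face}
s^\circ(T[v,\{u\}])=\pi_{v,u}+\widehat f_{v,u}(T-v)\,(e_v-e_u)+g_{v,\{u\}}(T-v).
\end{equation}

\noindent\textbf{Step Two: hiding the first contender.} Let $G:=s^\circ-Q^\psi$ on critical tournaments. It is $Z$-valued, and $\|G\|\le n^3$. We check the hypotheses of Theorem~\ref{thm:framework}. The first holds by Step One, since $\|g_{v,A}\|=O(1)$. For the second, Lemma~\ref{lem:Q} and~\eqref{eq:face} give
$$G(T[v,\{u\}])-g_{v,\{u\}}(T-v)=\widehat f_{v,u}(T-v)\,(e_v-e_u)-\sum_{w\ne v}R^\psi_w(T[v,\{u\}]).$$
The same identity holds for the record $(v,\emptyset)$, without the first term on the right. Let $T$ be almost bounded. The first term has size at most $M\rho^n$ by~\eqref{eq:first}. So does the sum, by Lemma~\ref{lem:soft}(c), because each loss count appearing in $R_w^\psi$ involves at least $n-4$ bounded matches.

For the third hypothesis, note that if $T[v,\{u\}]$ has three contenders, then $u$ and some $w$ both beat all teams outside $\{u,v,w\}$. For almost bounded $T$ this has probability at most $np^{2n-7}$. So we may take $\eta=O(np^{2n})$.

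Put $r:=Q^\psi+\widetilde G$. Its coordinates sum to one, and it equals $s^\circ$ on critical tournaments. On other tournaments every argument of $\psi$ in~\eqref{eq:Q} is positive, so $|r-\bar e|\le n^{-23}+n^{-3}$. Thus $r$ is a Condorcet-consistent rule. Theorem~\ref{thm:framework} gives
$$\alpha^r_2(\Tn)\le O(n^{11}(\rho p^2)^n)+M\rho^{2n}.$$
The second term is of lower order because $\rho<p^2$.
\end{proof}

\subsection{Monotone Rules}
To stay monotone after a perturbation, a rule needs to reward each win by some margin. We use a version of the base lottery that switches a match off when a third team is nearly undefeated.

\begin{theorem}\label{thm:monpairs}
For fixed $\varepsilon\in(0,1/2)$ and large $n$,
$$\frac{(\rho p)^n}{6n^3}\le\alpha_2^\mon(\Tn)\le n^{O(1)}(\rho p)^n.$$
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:monlb}. For the upper bound take $L=3$. Call the $(y,z)$ match \emph{active} if every team of $T-y-z$ has at least two losses within $T-y-z$. Define
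$$W_y(T):=n^{-2}\big(1+\#\{\text{active wins of }y\}-\#\{\text{active losses of }y\}\big).$$
The coordinates of $W$ sum to $1/n$. Whether a match of $y$ is active does not depend on any result of $y$. So reversing the $(y,z)$ match in favor of $y$ raises $W_y$ and lowers $W_z$ by $2n^{-2}$ if the match is active, and changes neither otherwise. In particular, $W$ is pair-invariant.

Let $s^*$ select the Condorcet winner if there is one, and otherwise let $s^*:=(1-\frac1n)s+W$. We check that $s^*$ is a rule. If there is no contender, then $s^*_y\ge\frac{n-1}{n^2}+\frac{2-n}{n^2}=n^{-2}$. If $v$ is a contender, then every active match involves $v$. Each team then has at most one active loss, so $W\ge0$.

Let $\delta$ be the indicator of $0$, and put
$$Q:=(1-\tfrac1n)Q^\delta+W,\qquad G:=s^*-Q.$$
Then $Q$ is pair-invariant, $G$ is $Z$-valued, and $\|G\|\le n^3$. We claim that $G(T)=0$ if at most one team has three or fewer losses. In this case $Q^\delta=s$ by Lemma~\ref{lem:Q}, which proves the claim unless there is a Condorcet winner $v$. If there is one, the active matches are exactly those of $v$. Then $W=e_v/n$ and $Q=e_v$, as required.

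Apply Theorem~\ref{thm:framework} with $g_{v,A}(T-v):=G(T[v,A])$. By the claim, this function vanishes unless $T-v$ is critical. For almost bounded $T$, that event has probability at most $n^4p^{n-3}$. So the hypotheses hold with $\eta=n^7p^{n-3}$.

Put $r:=Q+\widetilde G$. It equals $s^*$ on critical tournaments, and is within $n^{-3}$ of $s^*$ on the others, where $s^*_y\ge n^{-2}$. So $r$ is a Condorcet-consistent rule, and
$$\alpha_2^r(\Tn)\le n^{O(1)}(\rho p)^n+M\rho^{2n}\le n^{O(1)}(\rho p)^n.$$

It remains to check monotonicity. Let $y$ turn a loss to $z$ into a win, where neither tournament has a Condorcet winner. If the match is active, Lemma~\ref{lem:blocker} shows that $s^*_y$ rises by at least $2n^{-2}$, which outweighs the perturbation. If it is not active, some third team has at most three losses in both tournaments. Then $r=s^*$ on both, and $s^*_y$ does not decrease.
\end{proof}

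\section{Optimal Bounds for Unrestricted Coalitions}\label{sec:all}
The upper bound of Theorem~\ref{thm:small} says nothing when $k$ is close to $n$. That proof keeps a manipulation from changing $r_S$ in either direction, which is more than we need. Here we allow manipulation to hurt the coalition. We begin with a lower bound.

\begin{lemma}\label{lem:alllb}
For all $3\le k\le n-1$, $\alpha_k(\Tn)\ge\rho^{n-k}p^k/(2n^3)$.
\end{lemma}
\begin{proof}
Let $r$ be Condorcet-consistent, and put $\alpha:=\alpha^r_k(\Tn)$ and $m:=n-k$. By Lemma~\ref{lem:loser}, there are $v\ne z$ with $r_z(U^{v\to z})\ge n^{-2}$. Choose $S$ of size $k$ containing $v$ but not $z$. In the tournament $T(x,y)$, let $x\in[0,1]^{k-1}$ list the probabilities that $v$ beats the other members of $S$, and let $y\in[0,1]^m$ list the probabilities that $v$ beats the outsiders. All other matches are fair.

Fix $y\in[q,p]^m$, and let $h(x):=\max_{x'}r_S(T(x',y))-r_S(T(x,y))$. Then $h$ is nonnegative and multi-affine, and $h\le\alpha$ on $[q,p]^{k-1}$. Hence $p^{k-1}h(\mathbf 1)\le h(p,\dots,p)\le\alpha$. Writing $x_0:=(\frac12,\dots,\frac12)$, we get
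$$|r_S(T(\mathbf 1,y))-r_S(T(x_0,y))|=|h(x_0)-h(\mathbf 1)|\le\alpha p^{1-k}.$$
Extrapolate to $y=\mathbf 1$ by Lemma~\ref{lem:extra}. Since $v$ is a Condorcet winner in $T(\mathbf 1,\mathbf 1)$, this gives $r_z(T(x_0,\mathbf 1))\le\alpha p^{1-k}\rho^{-m}$.

Next, let $y^{(z)}$ be $y$ with every coordinate except $y_z$ reset to $1/2$. Lemma~\ref{lem:flip}(b) gives
$$|r_z(T(x_0,y))-r_z(T(x_0,y^{(z)}))|\le2m\alpha\qquad\text{for }y\in[q,p]^m.$$
Extrapolate again to $y=\mathbf 1$, where $T(x_0,y^{(z)})=U^{v\to z}$. Altogether,
$$n^{-2}\le\alpha\rho^{-m}(p^{1-k}+2m)\le2n\alpha\rho^{-m}p^{-k},$$
which proves the lemma.
\end{proof}

The matching rule compensates a team for facing a strong opponent by paying it a bonus if it wins.

\begin{definition}[Upset Bonus Rule]
Let $\theta:=n^{-3/4}$. Start from $b(T)$. For each team $v$ with exactly $j\in\{1,2,3\}$ losses, pay $\theta^j$ to each team that beat $v$. If $j\le2$, split the cost $j\theta^j$ evenly among the teams that $v$ beat. If $j=3$, charge it to $v$. Call the resulting vector $b'(T)$. The \emph{Upset Bonus rule} selects the Condorcet winner if there is one, and otherwise outputs $b'(T)$.
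\end{definition}

\begin{theorem}\label{thm:all}
For fixed $\varepsilon\in(0,1/2)$ and large $n$,
$$\frac{\rho\,p^{n-1}}{2n^3}\le\alpha_n(\Tn)\le\alpha_n^\mon(\Tn)\le n^2p^{n-1}.$$
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:alllb} with $k=n-1$. Let $r$ be the Upset Bonus rule. At most seven teams have three or fewer losses, so each team is charged $O(n^{-7/4})$ in total. This is less than $\frac1{2n}$, so the base lottery covers all charges and $r$ is a rule.

For monotonicity, let $y$ turn a loss to $z$ into a win. Then $b_y$ rises by more than $n^{-2}$. The charge triggered by $y$ itself is at most $3\theta^3\le n^{-2}$. The net payment to $y$ triggered by $z$ goes from nonpositive to nonnegative. Nothing else changes for $y$.

We claim that if $T$ is an independent probabilistic tournament in which all matches of $w$ are bounded, then
\begin{equation}\label{eq:floor}
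r_w(T)\ge b_w(T)-np^{n-1}.
\end{equation}
To prove this, condition on the outcome of $T-w$.

\medskip\noindent\textbf{Case One: $T-w$ has a Condorcet winner $v$.} With probability at least $q$, team $w$ beats $v$. Then either $w$ is a Condorcet winner, or there is none and $w$ receives at least $\theta$. So $r_w\ge q\theta\ge\frac3{2n}\ge b_w$ in expectation.

\medskip\noindent\textbf{Case Two: $T-w$ has no Condorcet winner.} Only $w$ can be a Condorcet winner, so $r_w\ge b'_w$. A team $v\ne w$ can trigger a charge to $w$ only if $j:=\ell_v(T-w)$ is $1$ or $2$. That charge is at most $2\theta^j/(n-3)$. But with probability at least $q$, team $w$ beats $v$ and is paid $\theta^{j+1}$. Since $q\theta\ge2/(n-3)$, the expected net payment from $v$ is nonnegative. Finally, the expected charge triggered by $w$ itself is at most $3\theta^3\binom{n-1}3p^{n-1}\le np^{n-1}$. This proves~\eqref{eq:floor}.

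\medskip
Now let $T\in\Tn$, and let $T'$ be $S$-adjacent to $T$. Applying~\eqref{eq:floor} to the outsiders in $T'$ gives $r_S(T')\le b_S(T')+(n-|S|)np^{n-1}$. Applying it to the members of $S$ in $T$ gives $r_S(T)\ge b_S(T)-|S|np^{n-1}$. Since $b_S(T')=b_S(T)$, the gain is at most $n^2p^{n-1}$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}
For each fixed $\varepsilon\in(0,1/2)$, the optimal manipulability of a Condorcet-consistent rule on $\varepsilon$-bounded tournaments decays exponentially in $n$. The base is $\rho p^2$ for pairs, $\rho p$ for pairs under monotonicity, $\rho$ for $3\le k=o(n)$, and $p$ for unrestricted coalitions.

One open problem is the transition between the last two rates. For $3\le k\le n-1$, our results give
$$\frac{\rho^{n-k}p^k}{2n^3}\le\alpha_k(\Tn)\le\min\{M\rho^{n-k},\ n^2p^{n-1}\}.$$
These bounds agree up to $e^{o(n)}$ when $k=o(n)$ or $n-k=o(n)$, but not in between. A second problem is to find the rates under stronger fairness requirements, such as the cover-consistency of~\cite{SWZZ20}. Our lower bounds still apply there, but our constructions rely on giving every team a positive chance on non-critical tournaments.

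\appendix
\section{Omitted Proofs}\label{app}
\subsection{Omitted Proofs from Section~\ref{sec:framework}}\label{app:soft}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Define
$$\chi(j):=(-1)^j\sum_{a=0}^6(-1)^a\binom ja.$$
Then $\chi(0)=1$, and $\chi(j)=(-1)^j\binom{j-1}6$ for $j\ge1$. So $\chi$ vanishes on $1,\dots,6$, and $|\chi(j)|\le n^6/2$ for $1\le j\le n$.

Let $X$ be as in (c), with means $t_1,t_2,\dots$, and let $z:=-e^{i\omega}$. We have
$$\E\Big[\binom Xa z^X\Big]=\sum_{|I|=a}\ \prod_{l\in I}t_lz\prod_{l\notin I}(1-t_l+t_lz).$$
Every factor has modulus at most $1$. For $t\in[q,p]$,
$$|1-t+tz|^2=(1-2t)^2+2t(1-t)(1-\cos\omega)\le\rho^2+\omega^2/4.$$
Put $\mu:=\min\{1,\rho\exp(\omega^2/(8\rho^2))\}$, so that $\rho\le\mu\le1$. For $a\le6$, each product has modulus at most $\mu^{m-6}\le\mu^m\rho^{-6}$. There are at most $n^6$ sets $I$ with $|I|\le6$. Therefore
\begin{equation}\label{eq:freq}
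\big|\E[\chi(X)e^{i\omega X}]\big|\le n^6\rho^{m-6}\exp\!\big(n\omega^2/(8\rho^2)\big).
\end{equation}
Taking $\omega=0$ proves (c) for $\chi$.

To obtain $\psi$, we multiply $\chi$ by an approximate indicator that uses only low frequencies. The construction is Carleman's classical quenching device. Let $\gamma:=(\ln n/n)^{1/3}$ and $\lambda:=31\ln n$. The tent function
$$\Lambda(\omega):=\frac{2\pi}\gamma\max\{0,\,1-|\omega|/\gamma\}$$
has mean $1$ on $[-\pi,\pi]$, and an absolutely convergent Fourier series $1+\sum_{l\ge1}c_l\cos(l\omega)$. So $H(z):=\exp(\lambda\sum_{l\ge1}c_lz^l)$ is holomorphic in the unit disc and continuous on its closure. It has real Taylor coefficients, $H(0)=1$, and $|H(e^{i\omega})|=\exp(\lambda(\Lambda(\omega)-1))$. Define the real numbers
$$h(j):=\frac1{2\pi}\int_{-\gamma}^{\gamma}e^{ij\omega}H(e^{i\omega})\,d\omega.$$
By Cauchy's formula, the same integral over $[-\pi,\pi]$ is $1$ for $j=0$ and $0$ for $j\ge1$. Outside $[-\gamma,\gamma]$ we have $|H|=n^{-31}$. Hence $|h(0)-1|\le n^{-31}$, and $|h(j)|\le n^{-31}$ for $j\ge1$.

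Put $\psi(j):=\chi(j)h(j)/h(0)$. Properties (a) and (b) follow. Finally, $|H|\le e^{2\pi\lambda/\gamma}$ on the unit circle, so integrating~\eqref{eq:freq} gives
$$|\E[\psi(X)]|\le2n^6\rho^{m-6}\exp\Big(\frac{2\pi\lambda}\gamma+\frac{n\gamma^2}{8\rho^2}\Big).$$
Both terms in the exponent are $O(n^{1/3}\log^{2/3}n)$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:small}}\label{app:onesided}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Put $K:=\lfloor(\ln N)/8\rfloor$, $d:=\lfloor(pqN/(4K))^{1/3}\rfloor$, and $D:=dK$. Then $D=\Theta(N^{1/3}\log^{2/3}N)$ and $4d^2D\le pqN$.

\medskip\noindent\textbf{Step One: a polynomial with alternating signs.} We construct $P(w)=\sum_{j=0}^NP_jw^j$ such that
\begin{equation}\label{eq:P}
P_0=1,\qquad(-1)^jP_j\ge0,\qquad\sum_j|P_j|\le\frac{\sqrt N}4,\qquad|P(w)|\le(2d|w-1|)^D\ \text{ for }|w|=1.
\end{equation}
Let $x_0:=0$ and $x_a:=1+(a-1)^2$ for $1\le a\le d$. Define
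$$Y(w):=c\sum_{a=0}^d\frac{w^{x_a}}{\prod_{l\ne a}(x_a-x_l)},\qquad c:=\prod_{l=1}^d(-x_l).$$
The constant term is $1$. The coefficient of $w^{x_a}$ has sign $(-1)^a$, and $x_a\equiv a\pmod2$. Since $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$, we have $|c|\le4((d-1)!)^2$.

For $0\le j\le d-1$, consider the product of $|j^2-l^2|$ over $l\in\{0,\dots,d-1\}\setminus\{j\}$. It equals $((d-1)!)^2$ if $j=0$, and $(d-1-j)!\,(d-1+j)!/2$ otherwise. In both cases it is at least $((d-1)!)^2/2$. So the coefficient of $w^{1+j^2}$ has size at most $8/(1+j^2)$, and the absolute values of all coefficients of $Y$ sum to at most $25$.

For $|\omega|\le\pi$, the number $Y(e^{i\omega})/c$ is a divided difference of order $d$ of the function $x\mapsto e^{i\omega x}$. By the Hermite--Genocchi formula, it is $1/d!$ times an average of the $d$-th derivative of that function. So for $d\ge2$,
$$|Y(e^{i\omega})|\le\frac{4((d-1)!)^2}{d!}|\omega|^d\le(d|\omega|)^d\le(2d|e^{i\omega}-1|)^d.$$
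Now take $P:=Y^K$. Its degree is at most $d^2K\le N$, and $25^K\le\sqrt N/4$ for large $N$. The sign pattern is preserved because $Y(-w)$ has nonnegative coefficients. This proves~\eqref{eq:P}.

\medskip\noindent\textbf{Step Two: testing $f$ against $P$.} Let $\beta:=\max_{[q,p]^N}|f|$. Averaging over permutations of the variables preserves the hypotheses and does not increase $\beta$, so assume that $f$ is symmetric. Let $f_j$ be its value at points of $\{0,1\}^N$ with $j$ ones. Let $g_l$ be its value at points of $\{q,p\}^N$ with $l$ coordinates equal to $p$. The hypotheses and~\eqref{eq:P} give
$$\sum_j|P_j|f_j\ge\frac12-\frac{\sqrt N}4\cdot N^{-1/2}=\frac14.$$
Applying~\eqref{eq:extra} in every coordinate gives
$$(-1)^jf_j=\rho^{-N}\sum_{l=0}^N(-1)^lg_l\cdot[z^l]\,(p+qz)^{N-j}(q+pz)^j,$$
where $[z^l]$ extracts the coefficient of $z^l$. (This is the generating function for bit-flip noise used in~\cite{DOS17}.) Multiply by $P_j$ and sum over $j$. Each coefficient of a polynomial is bounded by its maximum modulus on the unit circle, so
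\begin{equation}\label{eq:B}
\frac14\le\rho^{-N}\beta\,(N+1)\max_{|z|=1}|B(z)|,\qquad\text{where}\quad B(z):=(p+qz)^NP\Big(\frac{q+pz}{p+qz}\Big).
\end{equation}

Let $|z|=1$, and put $\sigma:=|z-1|$ and $w:=(q+pz)/(p+qz)$. Then $|w|=1$ and $|p+qz|^2=1-pq\sigma^2$. Also $|w-1|=\rho\sigma/|p+qz|\le\sigma$. By~\eqref{eq:P},
$$|B(z)|\le e^{-pqN\sigma^2/2}(2d\sigma)^D\le\Big(\frac{4d^2D}{e\,pqN}\Big)^{D/2}\le e^{-D/2},$$
where the middle step maximizes over $\sigma$, at $\sigma^2=D/(pqN)$. Now~\eqref{eq:B} gives $\beta\ge\rho^Ne^{D/2}/(4(N+1))$, as required.
\end{proof}

\end{document}
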